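# Hidden diagonal structure and exact posterior contraction for inverse problems with essentially commuting operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear inverse problems in Gaussian white noise with priors $\mathcal N(0,C^\alpha)$, where $C$ need not commute with the information operator $P=T^*T$. Suppose that the operators $P^{-1}C^{it}P$ are bounded and grow at most polynomially in $t$. We prove that $P$ and all powers of $C$ are diagonal in one orthonormal basis, up to compact relative errors, if and only if $P^{-1}C^{it}P-C^{it}$ is compact for every $t$. Both conditions hold for elliptic pseudodifferential priors and bounded injective hypoelliptic forward operators on closed manifolds. Under these conditions, for $\alpha$ in a compact interval and truths in a bounded set, the posterior differs from the product posterior of a sequence model by a vanishing fraction of its contraction radius. This gives the exact first-order posterior risk, and an empirical Bayes oracle inequality with leading constant one and an explicit remainder. No two-sided link condition or self-similarity is needed. For elliptic operators whose principal symbols do not Poisson commute, neither the eigenbasis of the prior nor the singular basis of $T$ has this property. The construction rests on Lin's theorem on almost commuting matrices.

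## 1. Introduction

Most precise results on the frequentist behaviour of Bayesian inversion have been proved in sequence models. Inverse problems for differential equations with variable coefficients are not given in that form. We show that a large class of them can be put into that form by a change of orthonormal basis, with no loss at first order.

Let $H$ and $H'$ be real separable Hilbert spaces, with $H$ infinite dimensional. We observe
$$d=Tu^\dagger+n^{-1/2}\eta, \tag{1.1}$$
where $T:H\to H'$ is linear and $\eta$ is white noise. A known noise covariance is absorbed into $T$. Let $\mu_\alpha^d$ be the posterior for the prior $\mathcal N(0,C^\alpha)$, let $\mathbb E_0$ denote expectation under (1.1), and put
$$\mathcal L_n(\alpha)=\int\|u-u^\dagger\|^2\,\mu_\alpha^d(du).$$

**Definition 1.** The *contraction radius* is $(\mathbb E_0\mathcal L_n(\alpha))^{1/2}$. The posterior with a data-dependent index $\hat\alpha$ *contracts at rate* $\epsilon_n$ if $\mathbb E_0\mu^d_{\hat\alpha}\{\|u-u^\dagger\|\ge M_n\epsilon_n\}\to0$ whenever $M_n\to\infty$.

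If $C$ commutes with $P=T^*T$, the posterior is a product measure. Its contraction, adaptation and coverage were analysed through explicit series in [14], [13] and [21], respectively.

Without commutativity, Agapiou, Larsson and Stuart [1], Mathé [17], Gugushvili, van der Vaart and Yan [8], and Agapiou and Mathé [2] obtain rates from link conditions, which compare $\|Tu\|$ from both sides with a norm determined by the prior. Knapik and Salomond [12] pass from the direct to the inverse problem through a modulus of continuity. Kekkonen, Lassas and Siltanen [11] treat hypoelliptic operators, for which the two-sided link can fail, and lose a power of $n$. These results bound the order of the error. The generalized eigenbasis used in [20] diagonalizes the posterior exactly, but it depends on $\alpha$ and is not orthogonal for the loss.

Our starting point is the idea of Jia, Peng and Gao [9]. They select $\alpha$ in an *artificial diagonal problem*, written in the eigenbasis of $C$, and compare its posterior with the true one. Under link and self-similarity conditions they bound the difference by a quantity slightly larger than the target rate. We ask whether an artificial diagonal problem can be found for which the difference is negligible.

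Under the assumptions of Section 2 the answer is yes, but in general it requires a new basis.

1. Under a polynomial growth condition, Theorem 3.3 characterizes the pairs $(P,C)$ that are simultaneously diagonal up to compact relative errors.
2. For such pairs, Theorem 3.4 shows that the true and artificial posteriors agree to first order, uniformly over bounded sets of truths and compact ranges of $\alpha$.
3. Theorem 3.6 selects $\alpha$ in the artificial problem and proves an oracle inequality for the true posterior.
4. Section 4 verifies the assumptions for elliptic, parabolic and hypoelliptic problems, removes the loss in [11], and shows when the two classical bases fail.

Theorem 3.3 is a multiplicative counterpart of the Brown–Douglas–Fillmore theorem [4]. The additive theory gives no information here, because $C$ is already zero modulo compact operators. We use Lin's theorem [15], in the real form of Loring and Sørensen [16], and Davidson's idea [6] of cutting the spectrum with almost invariant projections. Sharp additive estimates for almost commuting matrices are in [10].

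Section 2 gives the assumptions, Section 3 the main results, and Section 4 the examples. Section 5 concludes. The proofs are in Section 6.

## 2. Basic settings and assumptions

**Notations.**

- $\mathcal R(X)$ is the range of $X$. The norms $\|X\|$, $\|X\|_2$ and $\|X\|_1$ are the operator, Hilbert–Schmidt and trace norms.
- Complex powers act on the complexification of $H$. An operator is *real* if it preserves $H$.
- $W_2$ is the quadratic Wasserstein distance on $H$.
- $a\lesssim b$ means that $a\le Kb$ for a constant $K$, and $a\asymp b$ means that $a\lesssim b\lesssim a$.

### 2.1. Preliminaries

Let $\mathcal S$ be the space of finite linear combinations of eigenvectors of $C$, and let $\|u\|_{\mathcal H^\gamma}=\|C^{-\gamma/2}u\|$. The posterior is $\mu_\alpha^d=\mathcal N(\hat u,\Gamma)$, where
$$\Gamma=(nP+C^{-\alpha})^{-1},\qquad \hat u=S_nu^\dagger+\sqrt n\,\Gamma T^*\eta,\qquad S_n=n\Gamma P. \tag{2.1}$$

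Let $\mathfrak B$ be the algebra of bounded operators that map $\mathcal R(P)$ into itself. For $X\in\mathfrak B$ put
$$X^\sharp=P^{-1}XP,\qquad \mathsf DX=X^\sharp-X.$$
These operators are bounded by the closed graph theorem, and
$$\mathsf D(XY)=(\mathsf DX)Y^\sharp+X\,\mathsf DY. \tag{2.2}$$
If $X_k\to X$ and $X_k^\sharp\to Z$ weakly, then $XP=PZ$. Hence $X\in\mathfrak B$ and $X^\sharp=Z$.

**Lemma 2.1** (Lin [15]; Loring and Sørensen [16]). *For each $\varepsilon>0$ there is $\delta>0$ with the following property. Let $Y,Z$ be self-adjoint contractions on a real Hilbert space, with $Y$ compact and $\|[Y,Z]\|<\delta$. Then there are commuting self-adjoint operators $Y',Z'$ with $\|Y-Y'\|<\varepsilon$ and $\|Z-Z'\|<\varepsilon$.*

The theorem in [16] is this statement for real symmetric matrices, with $\delta$ independent of the dimension. To deduce the form above, approximate $Y$ by a finite-rank contraction and $Z$ by a contraction with finite spectrum. The approximants have a common finite-dimensional reducing subspace, on whose complement the first vanishes.

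### 2.2. Assumptions

**Assumption 1.** $T$ is bounded and injective, and $C$ is positive, compact and injective. The index $\alpha$ ranges over $\mathcal I=[\alpha_1,\alpha_2]\subset(0,\infty)$, and $C^{\alpha_1}$ is trace class.

**Assumption 2.** $C^{it}\in\mathfrak B$ for all real $t$, and $\|P^{-1}C^{it}P\|\lesssim(1+|t|)^N$ for some $N$.

**Assumption 3** (essential commutativity). $P^{-1}C^{it}P-C^{it}$ is compact for all real $t$.

Assumptions 2 and 3 hold whenever $P$ and $C$ commute, whatever their eigenvalues. They therefore impose no degree of ill-posedness. Assumption 2 also holds, with $N=0$, if $\mathcal R(P)=\mathcal R(C^\beta)$ for some $\beta\ge0$.

## 3. Posterior contraction

### 3.1. Construction of the artificial diagonal problem

**Definition 3.1.** A *diagonal model* consists of an orthonormal basis $(\psi_i)$ of $H$ with linear span $\mathcal S$, and bounded positive sequences $(c_i)$ and $(\kappa_i)$, such that the operators $C_0\psi_i=c_i\psi_i$ and $P_0\psi_i=\kappa_i^2\psi_i$ satisfy the following.

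- **(D1)** $P_0=P(I+K)$ for a compact operator $K$.
- **(D2)** For each $z\in\mathbb C$, the operator $C^zC_0^{-z}-I$ extends from $\mathcal S$ to an operator $X(z)\in\mathfrak B$. Both $X(z)$ and $X(z)^\sharp$ are compact and norm continuous in $z$.

To construct such a model we split $H$ into blocks on which $C$ is nearly scalar and which $P$ nearly preserves. The spectral projections of $C$ need not have the second property. The next lemma replaces them.

**Lemma 3.2.** *Let Assumptions 1–3 hold, let $A=-\log C$, and fix $0\le\beta<\beta'\le1$. There are real orthogonal projections $E_k\in\mathfrak B$, $k\in\mathbb Z$, such that*
$$\mathbf 1(A\le k+\beta)\le E_k\le\mathbf 1(A<k+\beta'),\qquad \lim_{k\to\infty}\|P^{-1}E_kP-E_k\|=0.$$

**Theorem 3.3.** *Under Assumptions 1 and 2, a diagonal model exists if and only if Assumption 3 holds.*

The basis does not depend on $n$, $\alpha$ or $u^\dagger$.

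### 3.2. Posterior contraction for the original problem

Fix a diagonal model. By (D1), $\psi_i\in\mathcal R(P)$. As in Donoho's wavelet–vaguelette method [7], we test the data against $w_i=\kappa_iTP^{-1}\psi_i$. This gives
$$d_i:=(d,w_i)=\kappa_iu_i^\dagger+n^{-1/2}\xi_i,\qquad u_i^\dagger=(u^\dagger,\psi_i),\quad \xi_i=(\eta,w_i). \tag{3.1}$$

**Artificial Diagonal Problem.**

- Forward operator: multiplication by $(\kappa_i)$.
- Data: the sequence $(d_i)$.
- Prior: $\bigotimes_i\mathcal N(0,c_i^\alpha)$.
- Noise: the $\xi_i$ are treated as independent standard normal variables.

In the coordinates $(\psi_i)$, its posterior is
$$\nu_\alpha^d=\bigotimes_i\mathcal N\Big(\frac{\theta_id_i}{\kappa_i},v_i\Big),\qquad v_i=\frac1{n\kappa_i^2+c_i^{-\alpha}},\quad\theta_i=n\kappa_i^2v_i .$$
Put $s_n=\sum_iv_i$ and $m_n=\max_iv_i$; both depend on $\alpha$. The squared contraction radius in the sequence model is
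$$R_n(\alpha)=\sum_i(1-\theta_i)^2(u_i^\dagger)^2+\sum_i(1+\theta_i)v_i .$$

**Theorem 3.4.** *Let Assumptions 1–3 hold and let $M<\infty$. As $n\to\infty$, uniformly over $\alpha\in\mathcal I$ and $\|u^\dagger\|\le M$,*
$$\mathbb E_0W_2^2(\mu_\alpha^d,\nu_\alpha^d)=o(R_n(\alpha)), \tag{3.2}$$
$$\mathbb E_0\mathcal L_n(\alpha)=(1+o(1))R_n(\alpha),\qquad\operatorname{tr}\Gamma=(1+o(1))s_n. \tag{3.3}$$
*Moreover, (3.2) remains true when $(\xi_i)$ is replaced in (3.1) by a suitable sequence of independent standard normal variables on the same probability space.*

**Remark 3.5.** Let $\hat u_0$ be the mean of $\nu_\alpha^d$. Since $R_n\le2\|\hat u_0-u^\dagger\|^2+O_P(s_n)$, the theorem gives
$$\frac{\|\hat u-u^\dagger\|}{\sqrt{\operatorname{tr}\Gamma}}=(1+o_P(1))\frac{\|\hat u_0-u^\dagger\|}{\sqrt{s_n}}+o_P(1).$$
Thus the ratio of error to spread, which governs the coverage of credible balls, is also that of a sequence model.

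### 3.3. Empirical Bayes choice of the regularity

Let $\mathcal I_n$ consist of $\lceil(\log n)^2\rceil$ equally spaced points of $\mathcal I$, including the endpoints. We use the unbiased risk principle [5], applied to the risk of the whole posterior and with a penalty. Let $\hat\alpha_n$ minimize over $\mathcal I_n$ the criterion
$$U_n(\alpha)=\sum_i\Big\{(\theta_i^2-2\theta_i)\frac{d_i^2}{\kappa_i^2}+3v_i\Big\}+(\log n)^3m_n(\alpha).$$
Write $\bar R_n=R_n+(\log n)^3m_n$.

**Theorem 3.6.** *Let Assumptions 1–3 hold. Uniformly over $\|u^\dagger\|\le M$,*
$$\max_{\alpha\in\mathcal I_n}\frac{W_2^2(\mu_\alpha^d,\nu_\alpha^d)}{\bar R_n(\alpha)}=o_P(1), \tag{3.4}$$
$$\mathcal L_n(\hat\alpha_n)\le(1+o_P(1))\inf_{\alpha\in\mathcal I}\big\{\mathbb E_0\mathcal L_n(\alpha)+(\log n)^3m_n(\alpha)\big\}. \tag{3.5}$$

Estimate (3.4) applies to every data-dependent choice in $\mathcal I_n$, including maximum marginal likelihood.

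**Corollary 3.7.** *Suppose in addition that the $i$-th eigenvalue of $C$ has order $i^{-1/\alpha_0}$, and that $\|Tu\|\gtrsim\|C^{b/2}u\|$ for some $b\ge0$. The following hold uniformly over bounded subsets of $\mathcal H^\gamma$.*

1. *If $\alpha\in\mathcal I$ and $0\le\gamma\le2(\alpha+b)$, then*
$$\mathbb E_0\mathcal L_n(\alpha)\lesssim n^{-\gamma/(\alpha+b)}+n^{-(\alpha-\alpha_0)/(\alpha+b)}.$$
2. *If $\gamma+\alpha_0\in\mathcal I$, then $\mu^d_{\hat\alpha_n}$ contracts at rate $n^{-\gamma/(2(\gamma+\alpha_0+b))}$.*

*If also $\|Tu\|\lesssim\|C^{b/2}u\|$, the term $(\log n)^3m_n$ can be deleted from (3.5).*

The rate in part 2 is minimax for $T=C^{b/2}$; see [14]. It is the rate sought in [9], without the logarithm and the arbitrarily small loss in the exponent. The theorem there is stated for self-similar sequences in a Sobolev ball of the same order. Read literally, these requirements exclude each other, since self-similarity makes that Sobolev norm diverge. No such condition occurs here.

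## 4. Examples

### 4.1. Example 1: variable leading coefficients

Let $H=L^2(\mathbb T^h)$ and $C=(1-\Delta)^{-p}$ with $p>0$. Suppose that, for a finite set $\mathcal V$ of multi-indices and continuous functions $b_\nu$,
$$\mathcal R(P)=\{v\in L^2:\partial^\nu v\in L^2\text{ for all }\nu\in\mathcal V\},\qquad P^{-1}=\sum_{\nu\in\mathcal V}b_\nu\partial^\nu .$$
Then $C^{it}$ preserves $\mathcal R(P)$, and
$$P^{-1}C^{it}P-C^{it}=\sum_\nu[b_\nu,C^{it}]\,\partial^\nu P .$$
This is bounded uniformly in $t$. The commutator $[e^{2\pi ik\cdot x},C^{it}]$ is a weighted shift with weights tending to zero. By uniform approximation, each $[b_\nu,C^{it}]$ is compact. Hence Assumptions 2 and 3 hold.

By elliptic and parabolic regularity, this covers the following source problems.

- $T=(q-\nabla\cdot a\nabla)^{-1}$ with positive $a,q\in C^3$. Here $\mathcal V=\{|\nu|\le4\}$.
- $T=(\partial_{x_1}+1-\nabla'\cdot a\nabla')^{-1}$, where $x_1$ is periodic time, $\nabla'$ is the spatial gradient, and $a>0$ is smooth in time and space. Here $\mathcal V=\{2\nu_1+|\nu'|\le4\}$.

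The second operator gains one derivative in time and two in space, so it satisfies no two-sided link with $C$. In both cases $\|Tu\|\gtrsim\|u\|_{H^{-2}}$. The empirical Bayes posterior therefore contracts at rate $n^{-s/(2s+4+h)}$ on $H^s$ whenever $(2s+h)/(2p)\in\mathcal I$.

### 4.2. Example 2: hypoelliptic operators

Let $H$ be $L^2$ of a closed manifold of dimension $h$. Let $C$ be a positive, injective, classical elliptic pseudodifferential operator of order $-2p$. Let $T$ be an injective pseudodifferential operator whose local symbols $a(x,\xi)$ satisfy, for large $|\xi|$,
$$|\xi|^{-r_2}\lesssim|a|\lesssim|\xi|^{-r_1},\qquad|\partial_\xi^\nu\partial_x^{\nu'}a|\lesssim|a|\,|\xi|^{-\rho|\nu|+\delta|\nu'|}. \tag{4.1}$$
Here $0\le r_1\le r_2$ and $1-\rho\le\delta<\rho\le1$.

**Theorem 4.1.** *These operators satisfy Assumptions 2 and 3. For $\mathcal I\subset(h/(2p),\infty)$, the results of Section 3 apply with $\alpha_0=h/(2p)$ and $b=r_2/p$. In particular, if the prior covariance has order $-2r$ and $u^\dagger\in H^s$ with $0<s\le r-h/2$, then*
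$$\mathbb E_0\mathcal L_n\lesssim n^{-s/(r+r_2)}.$$

For comparison, [11, Theorem 2] bounds the mean squared error by $n^{-(s-3(r_2-r_1))/(r+r_2)}$ and requires $r_2-r_1\le s/3$.

A new basis is needed even in the elliptic case. Taking means in (3.2) shows that $\|S_n-\operatorname{diag}(\theta_i)\|\to0$. The next result limits when this can happen in a classical basis.

**Theorem 4.2.** *Let $C$ and $P$ be positive, injective, classical elliptic operators of negative order on a closed manifold, with principal symbols $\sigma_C$ and $\sigma_P$. Fix $\alpha$. Suppose that $\|S_n-\Theta_n\|\to0$ for contractions $\Theta_n$ that all commute with $C$, or all commute with $P$. Then the Poisson bracket $\{\sigma_C,\sigma_P\}$ vanishes identically.*

For the elliptic operator of Example 1 with smooth coefficients, the bracket vanishes only if $a$ is constant. For every other $a$, (3.2) fails both in the Fourier basis and in the singular basis of $T$, although it holds in the basis of Theorem 3.3. The two examples of [9] have constant leading coefficients, so this obstruction does not arise there.

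## 5. Conclusions

Under a polynomial growth condition, essential commutativity is equivalent to the existence of a diagonal model. For such problems, and for compact ranges of the regularity index, the Gaussian posterior can be analysed to first order by sequence-space calculations.

The proof gives no closed formula for the basis and no rate for the $o(1)$ terms. We also do not know whether polynomial growth can be removed from Theorem 3.3.

## 6. Appendix

We normalize the Fourier transform by $g(x)=\int\hat g(t)e^{itx}dt$. If $\varphi'\in C_c^\infty(\mathbb R)$, then
$$\varphi(x)=\varphi(0)+\int\widehat{\varphi'}(t)\frac{e^{itx}-1}{it}\,dt .$$
Consequently, for bounded self-adjoint $Y,Y',B$,
$$\|\varphi(Y)-\varphi(Y')\|\le\|\widehat{\varphi'}\|_{L^1}\|Y-Y'\|,\qquad\|[\varphi(B),Y]\|\le\|\widehat{\varphi'}\|_{L^1}\|[B,Y]\|. \tag{6.1}$$

Fix smooth functions $f,\zeta:\mathbb R\to[0,1]$ as follows. The function $f$ equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac34,\infty)$. The function $\zeta$ is supported in $(0,1)$ and equals $1$ on $[\frac14,\frac34]$.

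**Lemma 6.1.** *Let $0\le Y\le I$ and let $Y'$ be bounded and self-adjoint. Define*
$$E'=\mathbf 1(Y'\ge\tfrac12),\qquad E''=f(Y)+\zeta(Y)(E'-f(Y))\zeta(Y),\qquad E=\mathbf 1(E''\ge\tfrac12).$$
*Then $\mathbf 1(Y=1)\le E\le\mathbf 1(Y>0)$, and $\|E''-E'\|+\|E-E'\|\lesssim\|Y-Y'\|$ with an absolute constant.*

*Proof.* Replacing $Y$ by $Y'$ in the formula for $E''$ gives exactly $E'$. So (6.1) bounds $\|E''-E'\|$. The spectrum of $E''$ lies within $\|E''-E'\|$ of $\{0,1\}$, which gives $\|E-E''\|\le\|E''-E'\|$. Finally, $E''$ is zero on $\ker Y$ and is the identity on $\ker(Y-I)$. ∎

Write $A=-\log C$ and $g_k=g(A-k)$ for $k\in\mathbb Z$. We say that $X$ *lives at $k$* if $X=FXF$ for $F=\mathbf 1(|A-k|\le2)$. Such an operator has finite rank, and it vanishes if $k$ is sufficiently negative.

**Lemma 6.2.** *Let Assumptions 1–3 hold.*

*(a) If $g\in C_c^\infty(\mathbb R)$, then $g_k\in\mathfrak B$. Both $\sum_k(\mathsf Dg_k)^*\mathsf Dg_k$ and $\sum_k\mathsf Dg_k(\mathsf Dg_k)^*$ converge in norm.*

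*(b) Let $X_k\in\mathfrak B$ live at $k$, with $\|X_k\|\le L$ and $\|\mathsf DX_k\|\le\varepsilon_k\to0$. Then the strong sum $X=\sum_kX_k$ belongs to $\mathfrak B$, and $\mathsf DX=\sum_k\mathsf DX_k$ is compact. This series converges in norm, uniformly over all families with the same $L$ and $(\varepsilon_k)$. Also, $\|\mathsf DX\|\lesssim L+\sup_k\varepsilon_k$.*

*(c) If $y$ is smooth and constant on each of $(-\infty,0]$ and $[1,\infty)$, then $\|\mathsf Dy_k\|\to0$ as $k\to\infty$.*

*Proof.* (a) The function $\Phi(t)=\mathsf D(e^{itA})$ is compact-valued and polynomially bounded. It is weakly continuous, because
$$(\Phi(t)u,Pv)=(e^{itA}Pu,v)-(e^{itA}u,Pv)$$
and $\mathcal R(P)$ is dense. The space of compact operators is separable, so $\Phi$ is Bochner measurable by Pettis' theorem. Fourier inversion gives $g_k\in\mathfrak B$ and
$$\mathsf Dg_k=\int_{\mathbb R}\hat g(t)e^{-itk}\Phi(t)\,dt=\int_0^{2\pi}e^{-itk}\Psi(t)\,dt, \tag{6.2}$$
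where $\Psi(t)=\sum_{l\in\mathbb Z}(\hat g\Phi)(t+2\pi l)$ is bounded and compact-valued.

By Parseval's identity, the two series converge weakly to the compact operators $2\pi\int_0^{2\pi}\Psi^*\Psi$ and $2\pi\int_0^{2\pi}\Psi\Psi^*$. Positive operators that increase weakly to a compact operator converge in norm.

(b) Choose a real $\chi\in C_c^\infty$ equal to $1$ on $[-2,2]$. Since $X_k=\chi_kX_k\chi_k$,
$$\mathsf DX_k=(\mathsf D\chi_k)X_k^\sharp\chi_k^\sharp+\chi_k(\mathsf DX_k)\chi_k^\sharp+\chi_kX_k(\mathsf D\chi_k).$$
Apply to each of the three terms the inequality
$$\Big\|\sum_kL_kM_kN_k\Big\|\le\Big\|\sum_kL_kL_k^*\Big\|^{1/2}\sup_k\|M_k\|\,\Big\|\sum_kN_k^*N_k\Big\|^{1/2}.$$
The square sums of $\chi_k$ and $\chi_k^\sharp$ are bounded, by finite overlap and (a). Over $k\ge k_0$, the square sums of $\mathsf D\chi_k$ and the supremum of $\|\mathsf DX_k\|$ tend to zero as $k_0\to\infty$. This proves the convergence and the bound. Each $\mathsf DX_k$ has finite rank, so the sum is compact.

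(c) The function $g=y(\cdot-1)-y$ is supported in $[0,2]$, and $y_k=y(0)I-\sum_{j\ge k}g_j$. Apply (a) and (b). ∎

### Proof of Lemma 3.2

Choose a smooth nonincreasing $y$ that equals $1$ on $(-\infty,\beta]$ and $0$ on $[\beta',\infty)$. Put $Y=y(A-k)$, a real operator of finite rank. By Lemma 6.2(c),
$$\|\mathsf DY\|+\|\mathsf Df(Y)\|+\|\mathsf D\zeta(Y)\|\to0\qquad(k\to\infty). \tag{6.3}$$
Fix a small $\varepsilon>0$. For all large $k$ we construct a projection with the required inclusions and with $\|\mathsf DE\|\lesssim\varepsilon$. Letting $\varepsilon$ decrease slowly with $k$ then proves the lemma. For the remaining $k$ we use $\mathbf 1(A\le k+\beta)$, which lies in $\mathfrak B$ by Lemma 6.2(a) and the discreteness of the spectrum.

**Step 1. Passing to $B=\log P$.** For bounded self-adjoint $B$ and bounded $Y$, the following known inequality holds (see [3]):
$$\|[B,Y]\|\le\tfrac12\|e^BYe^{-B}-e^{-B}Ye^B\|.$$
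Indeed, $x/\sinh x$ is the characteristic function of the density $\frac\pi4\cosh^{-2}(\pi t/2)$. So $2[B,Y]$ is an average of unitary conjugates of the operator on the right.

Apply this after compressing $Y$ to a bounded spectral interval of $B=\log P$. The operator on the right is then the compression of $(\mathsf DY)^*-\mathsf DY$. Removing the compression and using (6.1), we obtain
$$\|[e^{itB},Y]\|\le|t|\,\|\mathsf DY\|,\qquad\|[\varphi(B),Y]\|\le\|\widehat{\varphi'}\|_{L^1}\|\mathsf DY\|. \tag{6.4}$$

Let $\varrho$ be an even Schwartz probability density with Fourier transform supported in $[-\varepsilon/2,\varepsilon/2]$, and put
$$\widetilde Y=\int\varrho(t)e^{itB}Ye^{-itB}\,dt .$$
This is a real, compact, positive contraction. By (6.3) and (6.4), $\|\widetilde Y-Y\|\to0$. By the support condition, $\widetilde Y$ has no matrix elements between spectral intervals of $B$ at distance at least $\varepsilon$.

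**Step 2. Cutting the spectrum of $B$.** Let $\varphi$ decrease smoothly from $1$ on $(-\infty,0]$ to $0$ on $[1,\infty)$. Put $Z_j=\varphi(B/\varepsilon-j)$ for $j\in\mathbb Z$. By (6.4), $\sup_j\|[Z_j,\widetilde Y]\|\to0$.

Apply Lemma 2.1 to each pair $(\widetilde Y,Z_j)$. Then apply Lemma 6.1 to $Z_j$ and its approximant $Z_j'$. The projection $\mathbf 1(Z_j'\ge\frac12)$ commutes with the approximant of $\widetilde Y$. For large $k$ we therefore obtain real projections $G_j$ satisfying, for all $j$,
$$\mathbf 1(B\le j\varepsilon)\le G_j\le\mathbf 1(B<(j+1)\varepsilon),\qquad\|[G_j,\widetilde Y]\|\le\varepsilon .$$

The projections $Q_j=G_j-G_{j-1}$ are mutually orthogonal, sum to $I$, and satisfy $Q_j\le\mathbf 1(|B-j\varepsilon|<\varepsilon)$. The block $Q_j\widetilde YQ_l$ vanishes for $|j-l|\ge3$ and has norm at most $\varepsilon$ for $j\ne l$. There are thus only four nonzero off-diagonals. Hence, for large $k$,
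$$Y'=\sum_jQ_j\widetilde YQ_j\qquad\text{satisfies}\qquad\|Y'-Y\|\le5\varepsilon .$$

The projection $E'=\mathbf 1(Y'\ge\frac12)$ commutes with every $Q_j$. Each $Q_jE'$ is supported in a spectral interval of $B$ of length $2\varepsilon$. So $\mathsf D(Q_jE')$ is supported there too, and has norm at most $e^{2\varepsilon}-1$. Intervals with indices of equal parity are disjoint. It follows that
$$E'\in\mathfrak B,\qquad\|\mathsf DE'\|\le2(e^{2\varepsilon}-1). \tag{6.5}$$

**Step 3. Restoring the position in the spectrum of $A$.** Form $E''$ and $E$ from $Y$ and $Y'$ as in Lemma 6.1. Then $E$ has the required inclusions. By (2.2), (6.3) and (6.5), $\|\mathsf DE''\|\lesssim\varepsilon$ for large $k$. The spectrum of $E''$ lies within $O(\varepsilon)$ of $\{0,1\}$.

For small $\varepsilon$, the resolvents of $E''$ and of $E''+\mathsf DE''$ are therefore uniformly bounded on the circle $|w-1|=\frac12$. They satisfy
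$$(w-E'')^{-1}P=P(w-E''-\mathsf DE'')^{-1}.$$
Integrating over the circle and using the resolvent identity gives $E\in\mathfrak B$ and $\|\mathsf DE\|\lesssim\varepsilon$. ∎

### Proof of Theorem 3.3

**Necessity.** In (D1), $I+K$ is injective because $P_0$ is. It is therefore invertible. Since $C_0$ and $P_0$ commute,
$$P^{-1}C^{it}P=(I+X(it)^\sharp)(I+K)\,C_0^{it}\,(I+K)^{-1}.$$
This operator and $C^{it}$ both differ from $C_0^{it}$ by compact operators.

**Sufficiency. Step 1: the blocks.** For each integer $q\ge1$, apply Lemma 3.2 to the $q$ intervals $(l/q,(l+1)/q)$, $0\le l<q$. In the cell $[k,k+1)$ use $q=q_k$, where $q_k\to\infty$ so slowly that the sum of the $q_k$ norms $\|\mathsf DE\|$ in that cell tends to zero.

List the points $k+l/q_k$ in increasing order as $(a_j)_{j\in\mathbb Z}$, and relabel the projections accordingly. Then
$$\mathbf 1(A\le a_j)\le E_j\le\mathbf 1(A<a_{j+1}).$$
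The projections $\Pi_j=E_j-E_{j-1}$ have finite rank, are mutually orthogonal, and sum to $I$. With $\mathcal J_k=\{j:k\le a_j<k+1\}$, we have
$$\Pi_j\le\mathbf 1(a_{j-1}<A<a_{j+1}),\qquad a_{j+1}-a_j\to0,\qquad\varepsilon_k:=\sum_{j\in\mathcal J_k}\|\mathsf D\Pi_j\|\to0. \tag{6.6}$$

Define
$$C_0=\sum_je^{-a_j}\Pi_j,\qquad P_0=\sum_j\Pi_jP\Pi_j .$$
Both are bounded, positive and injective. Choose $(\psi_i)$ by diagonalizing $P_0$ in each block. The inclusions for $E_j$ show that its linear span is $\mathcal S$.

**Step 2: (D1).** For signs $\sigma_j$, put $U=\sum_j\sigma_j\Pi_j$. The operator $\sum_{j\in\mathcal J_k}\sigma_j\Pi_j$ lives at $k$ and has norm at most one. Its image under $\mathsf D$ has norm at most $\varepsilon_k$. By Lemma 6.2(b), $U\in\mathfrak B$, and the series for $\mathsf DU$ converges in norm uniformly in the signs. Averaging over independent random signs gives
$$P_0=\mathbb E_\sigma[UPU]=P\big(I+\mathbb E_\sigma[(\mathsf DU)U]\big).$$
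The last expectation is the norm limit of the finite-rank operators $\sum_{a_j<k}(\mathsf D\Pi_j)\Pi_j$. It is therefore compact.

**Step 3: (D2).** On $\mathcal S$ we have $C^zC_0^{-z}-I=\sum_kX_k(z)$, where
$$X_k(z)=\sum_{j\in\mathcal J_k}\big(e^{-z(A-a_j)}-I\big)\Pi_j$$
lives at $k$. Separate even and odd $j$ and use (6.6). This gives $\|X_k(z)\|\to0$, so the sum $X(z)$ is compact.

Let $g(x)=e^{-zx}\chi(x)$, with $\chi$ as in Lemma 6.2. Then
$$X_k(z)=g_k\sum_{j\in\mathcal J_k}e^{z(a_j-k)}\Pi_j-\sum_{j\in\mathcal J_k}\Pi_j .$$
By (2.2), $\|\mathsf DX_k(z)\|\lesssim\|\mathsf Dg_k\|+\varepsilon_k\to0$. Lemma 6.2(b) shows that $X(z)\in\mathfrak B$ and that $X(z)^\sharp$ is compact.

The partial sums for $X(z)$ and $X(z)^\sharp$ are entire in $z$. They are locally uniformly bounded, by (6.2) and Lemma 6.2(b). Their limits are entire by Vitali's theorem, and hence norm continuous. ∎

### Proof of Theorem 3.4

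All limits below are uniform in $\alpha\in\mathcal I$ and $\|u^\dagger\|\le M$. In the basis $(\psi_i)$, let
$$\Theta=\operatorname{diag}(\theta_i),\qquad\Gamma_0=\operatorname{diag}(v_i),\qquad\Lambda=\operatorname{diag}(\sqrt{\theta_iv_i}).$$
For fixed $i$, $1-\theta_i=O(1/n)$ and $nv_i\to\kappa_i^{-2}$. Since $(\kappa_i)$ is bounded, $ns_n\to\infty$. Consequently,
$$\sum_ie_iv_i=o(s_n)\qquad\text{for every sequence }e_i\to0. \tag{6.7}$$

**Step 1. The covariance.** Put
$$K_1=(I+K)^{-1}-I,\qquad K_2=X(-\alpha)^*,\qquad K_3=(I+K)^{-1}X(-\alpha)^\sharp(I+K).$$
These operators are compact. As $\alpha$ varies in $\mathcal I$, they range over norm-compact sets.

We have $P=P_0(I+K_1)$, and $C_0^\alpha C^{-\alpha}=I+K_2$ on $\mathcal S$. In particular $C_0^\alpha$ is trace class. On $\mathcal S$,
$$\Gamma_0(nP+C^{-\alpha})=J:=I+\Theta K_1+(I-\Theta)K_2 .$$
Since $\mathcal S$ is a core for $nP+C^{-\alpha}$, this gives $\Gamma_0=J\Gamma$.

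Now $I-\Theta\to0$ strongly, so $J-(I+K_1)=(I-\Theta)(K_2-K_1)$ tends to zero in norm. For large $n$, therefore,
$$\Gamma=J^{-1}\Gamma_0,\qquad\|J^{-1}-I-K\|\to0. \tag{6.8}$$
As $\|K\psi_i\|\to0$, (6.7) gives
$$\|\Gamma-\Gamma_0\|_1\le\sum_iv_i\|(J^{-1}-I)\psi_i\|=o(s_n).$$
This proves the trace statement. By the Powers–Størmer inequality [18],
$$\|\Gamma^{1/2}-\Gamma_0^{1/2}\|_2^2\le\|\Gamma-\Gamma_0\|_1=o(s_n). \tag{6.9}$$

**Step 2. The bias.** On $\mathcal S$, both $K_2C_0^\alpha$ and $C_0^\alpha X(-\alpha)$ equal $C_0^\alpha C^{-\alpha}C_0^\alpha-C_0^\alpha$. Also $X(-\alpha)P_0=P_0K_3$. Hence $F=nC_0^\alpha P_0$ satisfies $K_2F=FK_3$. Since $\Theta=F(I+F)^{-1}$, it follows that
$$(I-\Theta)K_2\Theta=\Theta K_3(I-\Theta).$$
By (6.8), $S_n=J^{-1}\Theta(I+K_1)$. We obtain the exact identity
$$S_n-\Theta=J^{-1}\big[\Theta K_1(I-\Theta)-(I-\Theta)K_2\Theta\big]=J^{-1}\Theta(K_1-K_3)(I-\Theta).$$

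Given $\varepsilon>0$, the operator $K_1-K_3$ has norm at most $\varepsilon$ on the span of all but finitely many $\psi_i$. On the remaining coordinates, $1-\theta_i=O(1/n)$. Since $ns_n\to\infty$, we conclude that
$$\|(S_n-\Theta)u^\dagger\|^2=o\big(\|(I-\Theta)u^\dagger\|^2+s_n\big)=o(R_n). \tag{6.10}$$

**Step 3. The noise.** Let $G$ be the matrix with entries $(P\psi_j,\psi_i)/(\kappa_i\kappa_j)$. Every finite principal submatrix of $G-I$ is symmetric and similar to the corresponding submatrix of $K_1$. Its norm is therefore at most the norm of that submatrix. Thus $G-I$ is bounded, and its compression to the indices $i>i_0$ tends to zero in norm as $i_0\to\infty$. So $G-I$ is compact.

By (D1), $P_0^2\lesssim P^2$. Operator monotonicity of the square root gives $P_0\lesssim P$, so $G$ is invertible.

Let $V^*$ be the bounded extension of $TP_0^{-1/2}$. Then $VV^*=G$ and $T^*=P_0^{1/2}V$. Moreover $w_i=V^*G^{-1}\psi_i$, because both sides lie in $\overline{\mathcal R(T)}$ and are mapped by $T^*$ to $\kappa_i\psi_i$. Hence $\xi=G^{-1}V\eta$ has covariance $G^{-1}$, and
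$$\hat u=S_nu^\dagger+J^{-1}\Lambda V\eta,\qquad\hat u_0=\Theta u^\dagger+\Lambda G^{-1}V\eta .$$
The difference of the two noise operators is
$$N_n=(J^{-1}-I)\Lambda V+\Lambda(I-G^{-1})V .$$
By (6.7), (6.8) and the compactness of $I-G^{-1}$,
$$\|N_n\|_2^2=o(s_n),\qquad\|N_n\|^2\lesssim m_n. \tag{6.11}$$

**Step 4. Conclusion.** Coupling the two Gaussian measures through the same white noise gives
$$W_2^2(\mu_\alpha^d,\nu_\alpha^d)\le2\|(S_n-\Theta)u^\dagger\|^2+2\|N_n\eta\|^2+\|\Gamma^{1/2}-\Gamma_0^{1/2}\|_2^2. \tag{6.12}$$
Now (3.2) follows from (6.9)–(6.11).

Since $(G^{-1})_{ii}\to1$, (6.7) gives $\mathbb E_0\int\|u-u^\dagger\|^2d\nu_\alpha^d=R_n+o(s_n)$. The triangle inequality for $W_2$, with the point mass at $u^\dagger$, and Minkowski's inequality then prove (3.3).

Finally, $G^{-1/2}V\eta$ has independent standard normal coordinates. Estimate (6.11) is unchanged when $G^{-1}$ is replaced by $G^{-1/2}$. This proves the last assertion. ∎

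### Proof of Theorem 3.6

Put $\omega=(\log n)^3$. Let $\alpha_*$ minimize $\bar R_n$ on $\mathcal I_n$, and mark quantities evaluated there by a subscript $*$. For $\alpha\in\mathcal I_n$, consider the five variables
$$\|N_n\eta\|^2,\quad\|\Lambda\xi\|^2,\quad\sum_iv_i\xi_i^2,\quad((I-\Theta)u^\dagger,\Lambda\xi),\quad(u^\dagger,(\Lambda-\Lambda_*)\xi).$$
The covariance of $\xi$ is bounded. With (6.11), this shows that the first four variables have variance $O(m_nR_n)$.

For the fifth, use $\Lambda_i=\theta_i/(\sqrt n\kappa_i)$ and the inequality
$$|\theta-\theta'|\le\max(\theta,\theta')\max(1-\theta,1-\theta'),\qquad\theta,\theta'\in[0,1].$$
Its variance is at most a constant times $(m_n+m_{n*})(R_n+R_{n*})$.

All five variances are thus $O(\bar R_n(\alpha)^2/\omega)$. Since $|\mathcal I_n|=o(\omega)$, Chebyshev's inequality and a union bound show that each variable differs from its mean by $o_P(1)\bar R_n(\alpha)$, simultaneously on $\mathcal I_n$. Together with (6.9)–(6.12), this proves (3.4). It also gives
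$$\int\|u-u^\dagger\|^2d\nu_\alpha^d=\|\Lambda\xi-(I-\Theta)u^\dagger\|^2+s_n=R_n+o_P(1)\bar R_n .$$
By the triangle inequality, $\mathcal L_n(\alpha)\le(1+o_P(1))\bar R_n(\alpha)$ simultaneously on $\mathcal I_n$.

Expanding the criterion gives
$$\begin{aligned}U_n(\alpha)+\|u^\dagger\|^2+2(u^\dagger,\Lambda_*\xi)={}&\|(I-\Theta)u^\dagger\|^2+\|\Lambda\xi\|^2-2\sum_iv_i\xi_i^2+3s_n+\omega m_n\\&-2((I-\Theta)u^\dagger,\Lambda\xi)-2(u^\dagger,(\Lambda-\Lambda_*)\xi).\end{aligned}$$
The right side is $(1+o_P(1))\bar R_n(\alpha)$ simultaneously on $\mathcal I_n$. The terms added to $U_n$ on the left do not depend on $\alpha$. Hence $\bar R_n(\hat\alpha_n)\le(1+o_P(1))\bar R_n(\alpha_*)$.

It remains to pass from $\mathcal I_n$ to $\mathcal I$. Given $\alpha\in\mathcal I$, let $\alpha'\ge\alpha$ be the next grid point. Since $(c_i)$ is bounded, replacing $\alpha$ by $\alpha'$ increases $v_i$ and $\theta_i$ by at most a factor $1+o(1)$, uniformly in $i$. It multiplies $1-\theta_i$ by
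$$\frac{1+n\kappa_i^2c_i^{\alpha}}{1+n\kappa_i^2c_i^{\alpha'}}.$$
If $c_i^\alpha\ge n^{-2}$, this ratio is at most $n^{2(\alpha'-\alpha)/\alpha_1}=1+o(1)$. Otherwise it is at most $1+O(1/n)$. So $\bar R_n(\alpha_*)\le(1+o(1))\inf_{\mathcal I}\bar R_n$, and (3.3) gives (3.5). ∎

### Proof of Corollary 3.7

For real $z$, (D2) gives $C^z=(I+X(z))C_0^z$ and $C_0^z=(I+X(-z)^*)C^z$ on $\mathcal S$. So $C$ and $C_0$ generate equivalent Hilbert scales. After reordering, $c_i\asymp i^{-1/\alpha_0}$. Also $\kappa_i^2\asymp\|T\psi_i\|^2\gtrsim c_i^b$. Therefore
$$\|(I-\Theta)u^\dagger\|^2\lesssim\|u^\dagger\|^2_{\mathcal H^\gamma}\sup_{c>0}\frac{c^\gamma}{(1+nc^{\alpha+b})^2}\lesssim n^{-\gamma/(\alpha+b)} .$$
Moreover $v_i\lesssim\min(c_i^\alpha,c_i^{-b}/n)$. Splitting the indices at $c_i=n^{-1/(\alpha+b)}$ gives
$$s_n\lesssim n^{-(\alpha-\alpha_0)/(\alpha+b)},\qquad m_n\lesssim n^{-\alpha/(\alpha+b)}.$$
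Part 1 follows from (3.3). Part 2 follows from (3.5) with $\alpha=\gamma+\alpha_0$, and Markov's inequality. Under the two-sided condition, the bound for $s_n$ is attained in order. Then $(\log n)^3m_n=o(s_n)$ uniformly on $\mathcal I$. ∎

### Proof of Theorem 4.1

The hypoelliptic class is closed under adjoints and products, and its elements have two-sided hypoelliptic parametrices [19, §5]. Thus $P$ is hypoelliptic. Being self-adjoint and injective, it is bijective on $C^\infty$, and $P^{-1}$ differs from its parametrix by a smoothing operator.

Let $\pi$ be a local symbol of $P$, and let $Q\in\Psi^0_{1,0}$. In the composition formula for $[Q,P]$, the leading terms cancel. So the symbol of $[Q,P]$ satisfies the derivative bounds in (4.1), with $|a|$ replaced by $|\pi||\xi|^{-(\rho-\delta)}$. Remainders of sufficiently high order satisfy the same bounds, because $|\pi|\gtrsim|\xi|^{-2r_2}$. The symbol of $P^{-1}$ satisfies them with $|\pi|^{-1}$. Hence
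$$P^{-1}QP-Q=P^{-1}[Q,P]\in\Psi^{-(\rho-\delta)}_{\rho,\delta},$$
and this operator is compact.

Put $L=C^{-1/(2p)}$, an elliptic operator of order one. For every symbol $g\in S^0(\mathbb R)$, we have $g(L)\in\Psi^0_{1,0}$ [22, Chapter XII]. By the closed graph theorem, $g\mapsto P^{-1}g(L)P$ is continuous from $S^0(\mathbb R)$ to the bounded operators. Take $g(x)=x^{-2pit}$, cut off below the spectrum of $L$. Its seminorms grow polynomially in $t$. This proves Assumptions 2 and 3.

Weyl's law gives $\alpha_0=h/(2p)$. The parametrix of $T$ has order at most $r_2$. Together with injectivity, this gives $\|u\|_{H^{-r_2}}\lesssim\|Tu\|$. Now apply Corollary 3.7 with $\alpha=r/p$ and $\gamma=s/p$. ∎

### Proof of Theorem 4.2

The operator $Q=C^\alpha P$ is classical of some order $-\ell<0$, with principal symbol $\sigma=\sigma_C^\alpha\sigma_P>0$. By (2.1), $I-S_n=(I+nQ)^{-1}$. These operators are uniformly bounded by hypothesis.

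In a chart, take $e_n=g(x)\exp(in^{1/\ell}x\cdot\xi)$ with $g\in C_c^\infty$ and $\xi\ne0$. Then $nQe_n=\sigma(\cdot,\xi)e_n+o(1)$ in $L^2$. Applying this with $g/(1+\sigma(\cdot,\xi))$ in place of $g$ gives
$$(I-S_n)e_n=(1+\sigma(\cdot,\xi))^{-1}e_n+o(1). \tag{6.13}$$

Let $L$ be the power of order one of whichever of $C$ and $P$ commutes with the $\Theta_n$, and put $U=e^{itL}$. Then $\|US_nU^*-S_n\|\to0$. By Egorov's theorem [22], $UQU^*$ has principal symbol $\sigma\circ\Phi_t$, where $\Phi_t$ is the Hamiltonian flow of the principal symbol of $L$. So (6.13) also holds for $US_nU^*$, with $\sigma\circ\Phi_t$ in place of $\sigma$.

Comparing the two formulas gives $\sigma\circ\Phi_t=\sigma$ for all $t$. Differentiation at $t=0$ gives $\{\sigma_C,\sigma_P\}=0$. ∎

## References

1. S. Agapiou, S. Larsson and A. M. Stuart, Posterior contraction rates for the Bayesian approach to linear ill-posed inverse problems, *Stochastic Process. Appl.* 123 (2013).
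2. S. Agapiou and P. Mathé, Designing truncated priors for direct and inverse Bayesian problems, arXiv:2105.10254.
3. R. Bhatia and K. R. Parthasarathy, Positive definite functions and operator inequalities, *Bull. London Math. Soc.* 32 (2000).
4. L. G. Brown, R. G. Douglas and P. A. Fillmore, Unitary equivalence modulo the compact operators and extensions of C\*-algebras, *Lecture Notes in Math.* 345 (1973).
5. L. Cavalier, G. K. Golubev, D. Picard and A. B. Tsybakov, Oracle inequalities for inverse problems, *Ann. Statist.* 30 (2002).
6. K. R. Davidson, Almost commuting Hermitian matrices, *Math. Scand.* 56 (1985).
7. D. L. Donoho, Nonlinear solution of linear inverse problems by wavelet–vaguelette decomposition, *Appl. Comput. Harmon. Anal.* 2 (1995).
8. S. Gugushvili, A. W. van der Vaart and D. Yan, Bayesian linear inverse problems in regularity scales, arXiv:1802.08992.
9. J. Jia, J. Peng and J. Gao, Posterior contraction for empirical Bayesian approach to inverse problems under non-diagonal assumption, arXiv:1810.02221.
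10. I. Kachkovskiy and Y. Safarov, Distance to normal elements in C\*-algebras of real rank zero, *J. Amer. Math. Soc.* 29 (2016).
11. H. Kekkonen, M. Lassas and S. Siltanen, Posterior consistency and convergence rates for Bayesian inversion with hypoelliptic operators, arXiv:1507.01772.
12. B. Knapik and J.-B. Salomond, A general approach to posterior contraction in nonparametric inverse problems, *Bernoulli* 24 (2018).
13. B. Knapik, B. Szabó, A. W. van der Vaart and J. H. van Zanten, Bayes procedures for adaptive inference in inverse problems for the white noise model, *Probab. Theory Related Fields* 164 (2016).
14. B. Knapik, A. W. van der Vaart and J. H. van Zanten, Bayesian inverse problems with Gaussian priors, *Ann. Statist.* 39 (2011).
15. H. Lin, Almost commuting selfadjoint matrices and applications, *Fields Inst. Commun.* 13 (1997).
16. T. A. Loring and A. P. W. Sørensen, Almost commuting self-adjoint matrices: the real and self-dual cases, *Rev. Math. Phys.* 28 (2016).
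17. P. Mathé, Bayesian inverse problems with non-commuting operators, arXiv:1801.09540.
18. R. T. Powers and E. Størmer, Free states of the canonical anticommutation relations, *Comm. Math. Phys.* 16 (1970).
19. M. A. Shubin, *Pseudodifferential Operators and Spectral Theory*, Springer, 1987.
20. A. Spantini, A. Solonen, T. Cui, J. Martin, L. Tenorio and Y. Marzouk, Optimal low-rank approximations of Bayesian linear inverse problems, arXiv:1407.3463.
21. B. Szabó, A. W. van der Vaart and J. H. van Zanten, Frequentist coverage of adaptive nonparametric Bayesian credible sets, *Ann. Statist.* 43 (2015).
22. M. E. Taylor, *Pseudodifferential Operators*, Princeton University Press, 1981.
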